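\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\conv}{\operatorname{conv}}

\title{Fully Stable Unit-Free Voting Rules Exist\\ for Two Issues but Not for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electorate that governs its own membership can come apart in two ways: a supermajority may vote to replace it with another electorate, or a member may do better by leaving. We ask whether a deterministic, anonymous and unanimous social choice function can prevent both for every population of voters with Euclidean preferences. In the plane, we construct one that does so when franchise changes need more than four-fifths of the vote. It selects a point of halfspace depth at least $n/5$ among $n$ voters and never exhibits the no-show paradox. It is also unit-free: it commutes with rescaling the issues and is unaffected by replicating the population. With three or more issues, we prove that no unit-free function succeeds at any quota below one. In the plane, no unit-free function succeeds at three-quarters. For functions that need not be unit-free, we show that the required quota exceeds the classical value $d/(d+1)$ in every dimension $d\ge2$. Whether any quota suffices for such functions when $d\ge 3$ is left open.
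\end{abstract}

\section{Introduction}

Can a group that chooses its own members be designed to hold together? Can it discourage the many from expelling the few without giving the few a reason to walk out?

The stability of self-governing groups has been studied through the admission of members \cite{bms}, voluntary exit \cite{berga}, and the evolution of constitutions \cite{aes}. Lageschulte and Nishimura \cite{ln} recently posed the problem in multidimensional spatial voting, where each voter judges an electorate by the policy it would choose. On a line, the median settles the matter \cite{black}. In the plane, they show that every unanimous social choice function has a population in which a majority votes to shrink the franchise. They also show that, under the yolk, a voter can gain by disenfranchising only herself. They suggest studying higher voting thresholds and a notion of stability that covers self-disenfranchisement, and they suspect that stabilizing the franchise conflicts with other design goals.

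Each threat alone has a classical remedy. In $d$ dimensions, some policy is always safe from coalitions of more than a fraction $d/(d+1)$ of the voters \cite{rado,greenberg}, and smaller quotas suffice under distributional assumptions \cite{cn}. Gaining by leaving is the no-show paradox \cite{fb}, which the geometric median and the coordinatewise median both avoid. However, these medians can be overturned by all voters but one, and affine equivariant selections of a safe policy suffer from the paradox, as we explain in section 3.

Earlier work gives reason to doubt that the remedies can be combined. For unrestricted rankings of $m\ge4$ candidates, Moulin \cite{moulin} showed that electing Condorcet winners forces the paradox, and Holzman \cite{holzman} showed that respecting supermajorities forces it unless the quota is about $1-1/m$. Holzman's question is the closest to ours, but his answer gives no usable quota when there are infinitely many policies. In geometric settings, the paradox has been studied for strategyproof rules on a line \cite{jlpv} and continuous rules on spheres \cite{cheze}. We know of no earlier rule in the plane that avoids it while withstanding a fixed supermajority.

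We determine exactly when the two remedies can be combined by a unit-free social choice function, meaning one that commutes with rescaling the issues and ignores replication of the population. Section 2 sets out the model. In section 3, we construct such a function in the plane for a quota of four-fifths. In section 4, we prove that none exists for three or more issues at any quota below one. In section 5, we show that three-quarters is too low for unit-free functions in the plane, and we give lower bounds on the quota that assume no invariance. The appendix removes the replication assumption from the impossibility result when there are at least four issues.

\section{Franchise Elections with a Quota}

A population $N$ is a nonempty finite multiset of ideal points in $\R^d$. We write $N+M$ for the union with multiplicity and $kN$ for $k$ copies of $N$. A social choice function $f$ assigns a point $f(N)\in\R^d$, with coordinates $f_i(N)$, to each population. It is thus deterministic and anonymous. It is \emph{unanimous} if $f(N)=x$ whenever all voters are at $x$. Voters prefer outcomes at smaller Euclidean distance.

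We add a quota $q\in[\frac12,1)$ to the franchise elections of \cite{ln}, and write $\delta=1-q$ throughout.

\begin{defn}[Franchise Stability]
A population $N$ is franchise stable at quota $q$ if there is no population $M$ such that more than $q|N|$ members of $N$ strictly prefer $f(M)$ to $f(N)$.
\end{defn}

The proposed electorate $M$ is arbitrary, so this is the strongest of the three stability notions in \cite{ln}. Our positive result therefore covers their Overton and disenfranchisement stability too. Our negative results are for franchise stability.

\begin{defn}[Full Stability]
The function $f$ satisfies participation if
\[
\|f(N+x)-x\|\le\|f(N)-x\|
\]
for every population $N$ and every $x\in\R^d$. It is fully stable at quota $q$ if it is unanimous, satisfies participation, and makes every population franchise stable at quota $q$.
\end{defn}

The \emph{depth} of a point is the least number of voters in a closed halfspace containing it \cite{tukey}. The next lemma combines the standard description of the supermajority core with the device, used in \cite{ln}, of enfranchising a single voter.

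\begin{lem}\label{lem:depth}
For unanimous $f$, a population $N$ is franchise stable at quota $q$ if and only if $f(N)$ has depth at least $\delta|N|$.
\end{lem}
\begin{proof}
Let $z=f(N)$. For $y\ne z$, every voter in the halfspace $\langle x-z,y-z\rangle\le0$ strictly prefers $z$ to $y$, so the depth condition is sufficient. If it fails, then for some $w$ more than $q|N|$ voters satisfy $\langle x-z,w\rangle>0$. For small $\varepsilon>0$ they all prefer the electorate $\{z+\varepsilon w\}$.
\end{proof}

By separation, every fully stable $f$ has the following \emph{hull property}:
\begin{equation}\label{eq:hull}
G\subset N,\quad |G|<\delta|N|\quad\Longrightarrow\quad f(N)\in\conv(N-G).
\end{equation}

Different issues rarely come with a common unit, and one usually wants an outcome to depend on shares of voters and not on head counts. This motivates our last definition.

\begin{defn}[Unit-Free]
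The function $f$ is scale equivariant if $f(DN)=Df(N)$ for every diagonal matrix $D$ with positive diagonal. It is replication invariant if $f(kN)=f(N)$ for all $k\ge1$. It is unit-free if it has both properties.
\end{defn}

\begin{lem}\label{lem:ip}
A scale equivariant function that satisfies participation also satisfies \emph{issue-wise participation}:
\[
|f_i(N+x)-x_i|\le|f_i(N)-x_i|\qquad\text{for all $N$, $x$ and $i$.}
\]
\end{lem}
\begin{proof}
Participation for $DN$ and $Dx$ gives $\|D(f(N+x)-x)\|\le\|D(f(N)-x)\|$. Fix $D_{ii}=1$ and let the other diagonal entries tend to zero.
\end{proof}

Issue-wise participation says that no voter gains by leaving, whatever weights she puts on the issues. It is therefore also the natural requirement for the separable quadratic preferences of \cite{bj}, with no equivariance assumed. We will often use the following consequence. If $x_i\ge f_i(N)$, then after any number of voters join at $x$, the $i$th coordinate of the outcome is still at least $f_i(N)$. The same holds with the inequalities reversed, and if $x_i=f_i(N)$ the coordinate does not change.

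\section{The Guarded Median}

In this section $d=2$. Our function starts from the median on each issue and confines it to an interval. The two intervals are defined separately, by conditions that respond monotonically to new voters, and this will give participation. The task is to make them narrow enough to force a deep outcome and still nonempty.

Fix a population $N$ of size $n$, and let $\#S$ be the number of voters in a set $S$. A point $p$ is \emph{generic} if it shares neither coordinate with any voter. A \emph{direction} is one of $\pm e_1,\pm e_2$. For generic $p$ and perpendicular directions $u,v$, define the front, the back, and a quadrant at $p$ by
\begin{gather*}
F=\{x:\langle x-p,u\rangle>0\},\qquad B=\{x:\langle x-p,u\rangle<0\},\\
Q(u,v)=\{x:\langle x-p,u\rangle>0,\ \langle x-p,v\rangle>0\}.
\end{gather*}
Of two opposite quadrants, the one with more voters \emph{leads}. A tie goes to the one on the side $x_1>p_1$, so exactly one of the two leads.

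\begin{defn}[Witness]
A generic point $p$ is a $u$-witness if there are a direction $v\perp u$ and a closed half-plane $H\supseteq Q(-u,v)$ such that
\begin{itemize}
\item[(W1)] $Q(u,v)$ leads,
\item[(W2)] $2\,\#(B\cap H)<\#F$,
\item[(W3)] $2\,\#(F\setminus H)>\#B$,
\item[(W4)] $5\,\#Q(u,v)+\#F>4\,\#B$.
\end{itemize}
\end{defn}

A $u$-witness at $p$ will force the outcome to be at least as far along $u$ as $p$ is. Set
\begin{align*}
\lo_i(N)&=\sup\{p_i:p\text{ is an $e_i$-witness}\},\\
\hi_i(N)&=\inf\{p_i:p\text{ is a $(-e_i)$-witness}\}.
\end{align*}
These numbers are finite. A point with all voters in $Q(u,v)$ is a $u$-witness, with $H$ the closure of $B$, and (W2) requires at least one voter in front.

\begin{defn}[Guarded Median]
Let $m_i(N)$ be the lower median of the voters' $i$th coordinates. The guarded median $g(N)$ is the point whose $i$th coordinate is the middle value among $\lo_i(N)$, $m_i(N)$ and $\hi_i(N)$.
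\end{defn}

We need three facts about witnesses. The first is that they are monotone.

\begin{lem}\label{lem:mono}
A $u$-witness $p$ remains a $u$-witness if (a) it is moved in direction $-u$ to another generic point, (b) a voter is added in front and $p$ stays generic, or (c) a voter in the back is removed.
\end{lem}
\begin{proof}
Keep the same $v$ and $H$. In (a) the quadrant $Q(-u,v)$ shrinks, so it stays inside $H$. In all three cases $\#F$, $\#(F\setminus H)$ and $\#Q(u,v)$ do not decrease, while $\#B$, $\#(B\cap H)$ and $\#Q(-u,-v)$ do not increase.
\end{proof}

The second is that a half-plane with few voters produces a witness.

\begin{lem}\label{lem:shallow}
Let $p$ be generic. If $Q(u,v)$ leads and a closed half-plane $H\supseteq Q(-u,v)$ has $\#H<n/5$, then $p$ is a $u$-witness.
\end{lem}
\begin{proof}
Put $a=\#Q(u,v)$, $b=\#Q(-u,v)$ and $c=\#Q(-u,-v)$. Then $\#B=b+c$, $b\le\#H$ and $c\le a\le\#F$. Hence
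\[
4\,\#H<n-\#H\le n-b=\#F+c\le 2\,\#F,
\]
which gives (W2). Next,
\[
\#(F\setminus H)\ge\#F-(\#H-b)>\tfrac12\#F+b\ge\tfrac12(b+c),
\]
which gives (W3). Finally, $4\,\#B\le4\,\#H+4c<\#F+5c\le\#F+5a$, which gives (W4).
\end{proof}

The third is that witnesses never make conflicting demands.

\begin{lem}\label{lem:conflict}
If $p$ is a $u$-witness and $p'$ is a $(-u)$-witness, then $\langle p,u\rangle<\langle p',u\rangle$. In particular, $\lo_i(N)\le\hi_i(N)$.
\end{lem}
\begin{proof}
Suppose not. By lemma~\ref{lem:mono}(a), we may assume that $p$ and $p'$ lie on one line perpendicular to $u$. Let $(v,H)$ certify $p$ and let $(v',H')$ certify $p'$. Draw $u$ pointing right and $v$ pointing up. Let $L$ and $R$ be the open half-planes to the left and right of the line.

First suppose $v'=-v$. The upper right quadrant leads at $p$, and so it leads at every generic point directly below $p$. At $p'$ the lower left quadrant leads, so $p'$ is above $p$. Now $H$ contains the upward ray from $p$ and $H'$ contains the downward ray from $p'$. The complement of $H\cup H'$ is convex and misses the whole line, so $H\cup H'$ covers $L$ or $R$. If it covers $L$, then (W3) at $p'$ and (W2) at $p$ give
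\[
\#R<2\,\#(L\setminus H')\le2\,\#(L\cap H)<\#R.
\]
If it covers $R$, then (W3) at $p$ and (W2) at $p'$ give
\[
\#L<2\,\#(R\setminus H)\le2\,\#(R\cap H')<\#L.
\]
Both are impossible.

Now suppose $v'=v$. The two witnesses play symmetric roles, so assume that $p'$ is not below $p$. Let $b$ and $c$ count the upper left and lower left quadrants at $p$. Conditions (W2) and (W1) at $p$ give $2b<\#R$ and $c\le\#R$. The upper left quadrant at $p'$ holds at most $b$ voters, so (W4) at $p'$ gives
\[
4\,\#R<5b+\#L=6b+c<4\,\#R,
\]
which is again impossible.
\end{proof}

\begin{thm}\label{thm:plane}
On $\R^2$, the guarded median is unit-free and fully stable at quota $4/5$. More precisely, for every population $N$ of size $n$:
\begin{itemize}
\item[(i)] $g(N)$ has depth at least $n/5$;
\item[(ii)] $g_i(N+x)$ lies weakly between $g_i(N)$ and $x_i$, for every $x$ and $i$;
\item[(iii)] if a point $c$ has depth greater than $n/2$, then $g(N)=c$.
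\end{itemize}
\end{thm}
\begin{proof}
(i) Let $z=g(N)$. Lemma~\ref{lem:conflict} gives $\lo_i\le z_i\le\hi_i$. Thus, for every direction $u$,
\begin{equation}\label{eq:obey}
\text{every $u$-witness $p$ satisfies }\langle p-z,u\rangle\le0.
\end{equation}
Suppose a closed half-plane $H$ contains $z$ and has $\#H<n/5$. Shift its boundary outward slightly, so that $z$ is interior and no voter is gained. Choose perpendicular directions $u,v$ such that the inward normal of $H$ is a nonnegative combination of $-u$ and $v$. Near $z$, choose a generic $p\in H$ with
\[
\langle p-z,u\rangle>0\qquad\text{and}\qquad\langle p-z,-v\rangle>0.
\]
At $p$ we have $Q(-u,v)\subseteq H$. If $Q(u,v)$ leads, then $p$ is a $u$-witness by lemma~\ref{lem:shallow}. Otherwise $Q(-u,-v)$ leads, and the same lemma applied to the pair $(-v,-u)$ makes $p$ a $(-v)$-witness. Either conclusion contradicts \eqref{eq:obey}.

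(ii) We first show that
\[
\min\{\lo_i(N),x_i\}\le\lo_i(N+x)\le\max\{\lo_i(N),x_i\}.
\]
Let $s<\min\{\lo_i(N),x_i\}$ differ from every voter's $i$th coordinate. By lemma~\ref{lem:mono}(a), $N$ has an $e_i$-witness $p$ with $p_i=s$. Moving $p$ slightly in its direction $v$ changes no count, shrinks $Q(-e_i,v)$, and makes $p$ generic for $N+x$. By lemma~\ref{lem:mono}(b), it is then a witness for $N+x$. This proves the first inequality. For the second, an $e_i$-witness for $N+x$ with $p_i>x_i$ is a witness for $N$ by lemma~\ref{lem:mono}(c), so $p_i\le\lo_i(N)$.

The same two inequalities hold for $\hi_i$, by the same argument, and for the lower median $m_i$. Taking the middle of three numbers is monotone and commutes with $\min\{\cdot,x_i\}$ and $\max\{\cdot,x_i\}$. So they hold for $g_i$.

(iii) The depth of $c$ gives $m_i=c_i$, so it suffices to show $\lo_i\le c_i\le\hi_i$. Suppose a $u$-witness $p$ has $\langle p-c,u\rangle>0$. Then $\#B>n/2>\#F$. If $\langle p-c,v\rangle\ge0$, a strict majority also satisfies $\langle x-p,v\rangle<0$. Adding the two majority inequalities gives $\#Q(-u,-v)>\#Q(u,v)$, contrary to (W1). Otherwise $c\in Q(-u,v)\subseteq H$, and (W2) and (W3) give the contradiction
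\[
\tfrac n2<\#H=\#(B\cap H)+\#F-\#(F\setminus H)<\tfrac32\#F-\tfrac12\#B<\#F.
\]

Part (i) implies unanimity and, by lemma~\ref{lem:depth}, franchise stability at quota $4/5$. Part (ii) implies participation. Rescaling the issues preserves quadrants and half-planes, and replication multiplies all counts by one factor, so $g$ is unit-free.
\end{proof}

By (iii), the guarded median selects the majority core of any population of odd size that has one. Such a population is stable even under simple majority.

\begin{rem}
The guarded median can be computed in polynomial time. In the definition of a witness, $H$ may be shrunk until its boundary passes through $p$. Draw the axis-parallel lines through voters and the lines through pairs of distinct voter locations. Whether $p$ is a witness depends only on which of the $O(n^4)$ faces of this arrangement contains it, and each face is tested by rotating $H$ about one of its points.
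\end{rem}

\subsection{The Iconoclast Revisited}

A central example in \cite{ln} has a population on a line and an iconoclast just off its middle. Place $k\ge3$ voters at each of $(-1,-1)$ and $(1,1)$, and one voter at $(-a,a)$ with $0<a<1$. The coordinatewise median and the geometric median both lie off the diagonal. All $2k$ other voters therefore prefer a point on it, and neither median is stable at any fixed quota.

The guarded median lies on the diagonal, by the hull property. Apply lemma~\ref{lem:shallow} to points just above the diagonal. Those with height slightly below $a$ are $e_1$-witnesses, and those with height slightly above $a$ are $(-e_2)$-witnesses. Hence the outcome is $(a,a)$. The iconoclast gets her way on one issue, and no change of electorate can please both blocs.

Choosing a deep point in an affine equivariant way, for example the centroid of the deepest region, fails for the opposite reason. Suppose a unanimous affine equivariant $f$ satisfies participation. The proof of lemma~\ref{lem:ip} then applies to every invertible matrix and shows that $f(N+x)-x$ is a multiple of $f(N)-x$. Consider distinct voters on a parabola. For two voters, symmetry makes the outcome their midpoint. For more voters, induction places the outcome on the line through each voter and the mean of the others, so it is the mean. (Similar averaging arguments appear in \cite{bgss}.) When one voter is far out along the parabola, the mean has depth one.

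\section{Instability with Three Issues}

In the plane, one coordinate of the outcome can adjust while the other is held in place. With three issues, the voters may lie in a plane on which the third coordinate is the sum of the first two. If that sum is held in place, a voter who wants less of everything cannot move the outcome at all. We use this to trap the outcome at an extreme point of the population.

\begin{thm}\label{thm:three}
Let $d\ge3$ and $q<1$. No replication invariant function on $\R^d$ with issue-wise participation is fully stable at quota $q$.
\end{thm}
\begin{proof}
Suppose $f$ is such a function. All populations in this proof lie on the curve
\[
\Gamma=\{(t,\,t^2,\,t+t^2,\,0,\dots,0):t>0\},
\]
along which the first three coordinates increase together. By \eqref{eq:hull}, every outcome lies in the convex hull of its population. So $f_3=f_1+f_2$, and all later coordinates vanish.

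Call a voter $x$ of $N$ \emph{low} if $x_3\le f_3(N)$. Call $N$ \emph{scattered} if no single location holds more than $\delta|N|/2$ low voters. Any large population of distinct points is scattered. Let $\alpha$ be the infimum of the share of low voters over all scattered populations. By lemma~\ref{lem:depth}, $\delta\le\alpha\le1$.

Fix integers $j\ge2/\alpha$ and $K>2j/\delta$. Choose a scattered population $A$, of size $n$, whose share of low voters is less than $\alpha+1/K$. Write $A=L+R$, where $L$ consists of the low voters. Let $c$ be the point of $\Gamma$ with $c_3=f_3(A)$, and set
\[
N_k=kA+jn\{c\}.
\]
We claim that $f(N_k)=c$ for $0\le k\le K$. For $k=0$ this is unanimity. Assume it for some $k<K$. We pass to $N_{k+1}$ by adding first $L$ and then $R$.

\emph{Adding $L$ does not move the outcome.} Add its voters one at a time, and suppose $N'$ is the first population with $f(N')\ne c$. The last voter added is at most $c$ in every coordinate, so $f(N')$ is too. Since $f_3=f_1+f_2$, it follows that $f_3(N')<c_3$. Thus all low voters of $N'$ belong to $(k+1)L$. As $|N'|\ge(k+j)n\ge(k+1)n$, the population $N'$ is scattered. Its share of low voters is less than
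\[
\frac{(k+1)(\alpha+1/K)}{k+j}\le\frac{k\alpha+2}{k+j}\le\alpha,
\]
contrary to the definition of $\alpha$.

\emph{Adding $R$ leaves the outcome at least $c$ in each coordinate.} Add its voters in increasing order along $\Gamma$. We check that after a voter $x$ is added, the outcome $z$ satisfies
\[
|z_i-x_i|\le x_i-c_i\qquad(i=1,2).
\]
For the first voter this is issue-wise participation. If it holds for $x$ and the next voter is $x'$, then
\[
|z_i-x'_i|\le(x_i-c_i)+(x'_i-x_i)=x'_i-c_i,
\]
and adding $x'$ preserves this bound. Hence $f_i(N_{k+1})\ge c_i$ for $i=1,2$.

\emph{The third coordinate ends at $c_3$.} Build $N_{k+1}$ in a different order. Replication invariance gives $f_3((k+1)A)=c_3$, and adding voters at $c$ cannot change this coordinate. Therefore
\[
f_1(N_{k+1})+f_2(N_{k+1})=c_3=c_1+c_2.
\]
Together with the previous step, this gives $f(N_{k+1})=c$ and proves the claim.

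Any voters of $A$ at $c$ are low, so the number of voters of $N_K$ at $c$ is at most
\[
K\delta n/2+jn<\delta Kn\le\delta|N_K|.
\]
By \eqref{eq:hull}, $c$ is a convex combination of other points of $\Gamma$. This is impossible, because $t^2$ is strictly convex.
\end{proof}

\begin{cor}\label{cor:main}
There is a unit-free social choice function on $\R^d$ that is fully stable at some quota $q<1$ if and only if $d\le2$.
\end{cor}
\begin{proof}
For $d=1$, the lower median works at quota $1/2$. For $d=2$, use theorem~\ref{thm:plane}. For $d\ge3$, use lemma~\ref{lem:ip} and theorem~\ref{thm:three}.
\end{proof}

\section{The Price of Preventing Self-Disenfranchisement}

Without participation, the least quota at which a unanimous function can stabilize every population is $d/(d+1)$. This follows from lemma~\ref{lem:depth}, the centerpoint theorem \cite{rado} that some point has depth at least $n/(d+1)$, and the example of the vertices of a simplex. We now show that participation raises this quota. As in \cite{moulin,holzman}, the proofs add and remove voters to link populations whose outcomes are nearly forced.

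The first result shows that $4/5$ is the smallest quota of the form $k/(k+1)$ that works for unit-free functions in the plane.

\begin{thm}\label{thm:34}
No function on $\R^2$ with issue-wise participation is fully stable at quota $3/4$. In particular, no unit-free function is.
\end{thm}
\begin{proof}
Suppose $f$ is such a function, so that \eqref{eq:hull} holds with $\delta=1/4$. Consider five groups of voters.
\begin{center}
\begin{tabular}{l|ccccc}
Group & $R$ & $S$ & $L$ & $L'$ & $C$\\ \hline
Location & $(0,0)$ & $(-1,-1)$ & $(-5,-5)$ & $(-5,-6)$ & $(-5,-1)$\\
Size & 8 & 5 & 6 & 6 & 8
\end{tabular}
\end{center}
Start with $R+S+L+L'$. Since $6<25/4$, we may drop either $L$ or $L'$ in \eqref{eq:hull}. The outcome therefore lies on the segment $RS$, and $|f_2+1|\le1$.

Add $C$. Still $|f_2+1|\le1$. Since $8<33/4$, we may drop $C$ in \eqref{eq:hull}, which gives $f_1\ge f_2\ge-2$.

Remove $L$ and $L'$. Issue-wise participation gives $|f_1+5|\ge3$. Since $5<21/4$, the outcome lies on the segment $CR$. Hence $f_1\ge-2$ and $f_2=f_1/5\ge-2/5$.

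Remove $S$. Now $|f_2+1|\ge3/5$, and the outcome is still on $CR$. So $f(R+C)$ is strictly closer to $R$ than to $C$.

Reflect all five groups through the midpoint of $CR$ and repeat the argument. The final population is the same, but its outcome must now be strictly closer to $C$, a contradiction.
\end{proof}

The second result assumes only Euclidean participation and no invariance. Both of its bounds exceed $d/(d+1)$.

\begin{thm}\label{thm:price}
Let $f$ be any function on $\R^d$ that is fully stable at quota $q$. If $d=2$, then $q\ge1/\sqrt2$. If $d\ge3$, then $q\ge1-1/\lceil3d/2\rceil$.
\end{thm}
\begin{proof}
Let $d=2$ and $q<1/\sqrt2$, so that $\delta>1/(2+\sqrt2)$. Choose integers $k>b>0$ with $k/b$ so close to $\sqrt2$ that $b<\delta(2b+k)$ and $k<\delta(2b+2k)$. Place $b$ voters at $(-2,0)$, $b$ at $(-2,-1)$ and $k$ at $(2,0)$. By \eqref{eq:hull}, the outcome is $(2,0)$. Now add $k$ voters at $(2,3)$. Any one of the four groups may be dropped in \eqref{eq:hull}, which forces $f_2=0$ and $f_1-f_2\le-1$. The outcome has moved away from $(2,3)$, contrary to participation.

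Let $d\ge3$ and $\delta>1/\lceil3d/2\rceil$. Choose signs $\sigma_2,\dots,\sigma_d$, using each sign at least $\lfloor(d-1)/2\rfloor$ times, and put
\[
c^j=-2\sigma_je_1-e_j,\qquad a^j=2\sigma_je_1+3e_j.
\]
Let $N$ have one voter at each of $\pm2e_1$, each $c^j$ and each $a^j$. Let $N_+$ omit the $a^j$ with $\sigma_j=-1$, and let $N_-$ omit those with $\sigma_j=1$. Both have at least $\lceil3d/2\rceil$ voters. In any population between $N_\pm$ and $N$, we may therefore drop any one voter in \eqref{eq:hull}. For $j\ge2$, at most one voter has a positive $j$th coordinate and only one has a negative $j$th coordinate. So the outcomes of all these populations lie on the first axis.

The linear function
\[
x_1-\sum_{\sigma_j=1}x_j+3\sum_{\sigma_j=-1}x_j
\]
is at most $-1$ at every voter of $N_+$ except $2e_1$. Hence $-2\le f_1(N_+)\le-1$. Every voter missing from $N_+$ has first coordinate $-2$. Adding them one at a time cannot increase $|f_1+2|$, by participation, so $f_1(N)\le-1$. The mirror argument from $N_-$ gives $f_1(N)\ge1$, a contradiction.
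\end{proof}

\section{Discussion}

Under majority rule, instability of the franchise begins with the second issue \cite{ln}. Theorem~\ref{thm:plane} shows that with two issues a well-chosen constitution removes it. Under the guarded median with a four-fifths quota, no proposal to admit, expel or replace voters passes, and no voter gains by leaving. The cycles of electorates found in \cite{ln} cannot begin. This needs no assumption on the distribution of opinion and no commitment by voters to preserving the franchise.

For unit-free constitutions, the third issue brings an obstruction that no quota below one repairs. A designer must either give some voter a reason to leave or allow populations in which an overwhelming share wants a different electorate. This is a precise form of the trade-off suspected in \cite{ln}. The populations responsible are not complicated. Their members lie along a single curved spectrum, and all three issues order them in the same way.

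Our results concern whether voters take part, and we have assumed that those who do report their ideal points truthfully. We do not claim that the guarded median is strategyproof. That requirement leads to coordinatewise order statistics and their relatives \cite{bj,jia}, and the iconoclast example shows how such rules can lose depth.

\section{Future Work}

The main question we leave open is whether a function that is not unit-free can be fully stable at some quota when $d\ge3$. Theorem~\ref{thm:price} only bounds its quota from below. By the appendix, for $d\ge4$ such a function could not satisfy issue-wise participation, so it would have to rely on a fixed rate of exchange between the issues.

The exact planar quotas also remain to be found. The infimum of the workable quotas lies in $[3/4,4/5]$ for unit-free functions and in $[1/\sqrt2,4/5]$ in general. It would also be useful to know whether a fully stable planar function can be rotationally symmetric, or can deter a group of voters with different ideal points from leaving together.

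\section{Appendix}

With a fourth issue, the impossibility does not need replication invariance. The proof moves the outcome along a line in small steps, and at each step makes one more group of voters off the line powerless.

\begin{thm}\label{thm:four}
Let $d\ge4$ and $q<1$. No function on $\R^d$ with issue-wise participation is fully stable at quota $q$.
\end{thm}
\begin{proof}
Suppose $f$ is such a function. Write $(t,h)$ for the point
\[
(t,\,h,\,t+h,\,t-h,\,0,\dots,0).
\]
All voters will lie in this plane, and so will all outcomes. Issue-wise participation applies to each of $t$, $h$, $t+h$ and $t-h$. Fix an integer $M>4/\delta^2$.

\emph{Step 1.} We construct populations $A_1\subset\dots\subset A_{M+1}$ on the line $h=0$, with outcomes $(y_j,0)$, such that
\[
n:=|A_1|>2/\delta,\qquad|A_{M+1}|\le2n,
\]
and the steps $\rho_j=y_{j+1}-y_j$ are positive and satisfy $\rho_{j+1}\le\rho_j/2$.

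For each population size, take the largest share of voters strictly to the right of the outcome among populations on the line. Let $\beta$ be the limit superior of these shares as the size grows. By lemma~\ref{lem:depth}, $\beta\le1-\delta$. For $0<\varepsilon<\delta/2$, choose $A_1$ of size $n>1/\varepsilon$ whose share exceeds $\beta-\varepsilon$, with $n$ so large that every larger population has share below $\beta+\varepsilon$. Let $w$ be the position of the first voter of $A_1$ to the right of $y_1$, or $\infty$ if there is none.

Suppose $A_j$ has size $n+K_j$ and $y_j<w$. Form $A_{j+1}$ by adding
\[
k_j=\lceil2(2\varepsilon n+K_j)/\delta\rceil
\]
voters at $(y_j+\eta,0)$. Here $\eta>0$ is so small that $y_j+2\eta<w$ and, if $j>1$, $2\eta\le\rho_{j-1}/2$. Issue-wise participation gives $y_j\le y_{j+1}\le y_j+2\eta$. If $y_{j+1}=y_j$, the number of voters to the right of the outcome exceeds
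\[
(\beta-\varepsilon)n+k_j\ge(\beta+\varepsilon)(n+K_j+k_j),
\]
where we used $1-\beta-\varepsilon>\delta/2$. This contradicts the choice of $n$, so $\rho_j>0$. Since $\varepsilon n>1$, the total $K_{M+1}$ is at most $\varepsilon n$ times a constant depending only on $M$ and $\delta$. Taking $\varepsilon$ small completes the construction.

\emph{Step 2.} For $j\le M$, let $X_j$ consist of $\lceil\delta n/2\rceil<\delta n$ voters at $(y_{j+1},\rho_j)$. For $s\ge j$, this location has
\[
t-h=y_j\le y_s\qquad\text{and}\qquad t+h=y_j+2\rho_j\ge y_s.
\]
For $s>j$, it also has $t\le y_s$. Write $X_S=\sum_{j\in S}X_j$. We claim that
\[
f(A_s+X_S)=(y_s,0)\qquad\text{for all $s\le M$ and $S\subseteq\{1,\dots,s\}$.}
\]
We use induction on $s$, and for fixed $s$ on $|S|$. The case $S=\emptyset$ is the definition of $y_s$. Otherwise let $(t,h)$ be the outcome. For any $j\in S$, we may add $X_j$ last, starting from the outcome $(y_s,0)$. This gives $t-h\le y_s\le t+h$, so it suffices to prove $h\le0$. There are three cases.
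\begin{itemize}
\item If $S=\{s\}$, then $h=0$ by \eqref{eq:hull}.
\item If $s\notin S$, then the outcome of $A_{s-1}+X_S$ has $h=0$. The voters of $A_s-A_{s-1}$ also have $h=0$, so they cannot change this coordinate.
\item If $S$ contains $s$ and some $j<s$, then adding $X_s$ last gives $t-h=y_s$, while adding $X_j$ last gives $t\le y_s$. Hence $h\le0$.
\end{itemize}
This proves the claim.

Take $s=M$ and $S=\{1,\dots,M\}$. The halfspace $h\le0$ contains the outcome and at most $2n$ voters, out of a population of at least $M\delta n/2$. Since $M>4/\delta^2$, this contradicts lemma~\ref{lem:depth}.
\end{proof}

\end{document}
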